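\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{An Energy Sharing Game with Quadratic Disutilities: Short Proofs and a Sharp Efficiency Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Chen, Mei, Zhou, Low, Wei and Liu on energy sharing with generalized demand bidding. In their model, $N$ prosumers with quadratic disutilities trade without capacity or network limits. The theorem says that the Nash equilibrium exists and is unique, and that its excess cost per prosumer over the social optimum tends to zero when the parameters are uniformly bounded and the price sensitivity is fixed. Our proof expands the cost of a unilateral deviation and then completes a square. It needs no auxiliary optimization problem, no Lagrange multiplier and no estimate of the social optimum. Under the same assumptions it shows that the excess cost per prosumer is $O(1/N^2)$, an order that cannot be improved. The same calculation yields the known results on participation, prices and price sensitivity, and carries over to prosumers with several resources.
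\end{abstract}

\section*{Nomenclature}
\subsection{Indices and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$i$, $k$] Prosumer; resource of a prosumer.
\item[$f_i$, $md_i$] Disutility of prosumer $i$ and its derivative.
\item[$F$] Sum of all disutilities.
\item[$\Pi_i$] Disutility plus payment of prosumer $i$.
\end{IEEEdescription}
\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$c_i$, $d_i$] Coefficients of $f_i$.
\item[$D_i$] Load reduction assigned to prosumer $i$.
\item[$m_i$, $\Delta$] Marginal disutility without trade; range of the $m_i$.
\item[$a$, $t$] Price sensitivity; price impact of a prosumer.
\end{IEEEdescription}
\subsection{Decision Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$b_i$, $q_i$, $p_i$] Bid, purchase and output adjustment.
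\item[$\lambda$] Sharing price.
\end{IEEEdescription}
\subsection{Abbreviations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[NE] Nash equilibrium.
\item[PoA] Price of anarchy.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{A}{household} with its own generator may want to buy energy in one hour and sell it in the next. A local market for such prosumers should therefore let the bids decide who takes which side. Chen, Mei, Zhou, Low, Wei and Liu \cite{source} proposed a market of this kind, in which each prosumer submits the intercept of a linear demand function. Since a bid moves the price, prosumers trade strategically and some welfare is lost. The main theorem of \cite{source} (Propositions 1 and 4 there) states that the game has a unique Nash equilibrium (NE), and that the loss per prosumer vanishes in large markets with uniformly bounded parameters.

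Earlier work related to this theorem falls into three groups.

\textbf{Comparison of explicit solutions.} In \cite{source}, the optimality conditions of the game are matched with those of a convex program. This program and the social planner's problem are both solved in closed form, and the two solutions are compared term by term. A long chain of estimates bounds the loss per prosumer by $O(1/N)$.

\textbf{Comparison of objective functions.} Later papers add network limits \cite{network}, or capacity limits and nonquadratic costs \cite{capacity}. They express the objective of the convex program as the social cost plus a penalty of order $1/N$ on the squared trades. Both prove asymptotic efficiency, and \cite{capacity} obtains the rate $O(1/N)$. This form leads to the shortest earlier argument that we know for the theorem. One identifies the NE with the penalized minimizer, evaluates the penalized objective at the social optimum, and bounds the socially optimal trades uniformly in $N$. In \cite{capacity} such a bound is supplied by the assumption of bounded capacities. In the model of \cite{source} it has to be derived.

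\textbf{Price impact and deadweight loss.} In markets where traders submit schedules, the gap between marginal cost and price equals price impact times quantity \cite{klemperer,kyle}. This first-order condition also appears in \cite{source,capacity}. That a price gap causes a loss quadratic in its size goes back at least to Harberger \cite{harberger}. Vives \cite{vives} obtained losses of order $1/N^2$ in a symmetric supply function model with private information.

We claim no novelty for the two ideas in the third group. Our observation is that, applied directly to the game of \cite{source}, they prove the whole theorem, so the two optimization problems never have to be compared. The paper has three features.

1) \textbf{A shorter proof.} One identity for a unilateral deviation gives the NE, its uniqueness and the price gaps. Completing a square then compares the NE with every feasible allocation at once. The penalized program, its multiplier and the bound on the social optimum all drop out. The complete argument is part 1) of Appendix A followed by part 1) of Appendix D, and it relies on no outside result.

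2) \textbf{A sharp rate.} Under the assumptions of \cite{source}, the loss per prosumer is $O(1/N^2)$, and this order is attained. Thus even the total loss tends to zero. The bound persists for unequal price sensitivities that are bounded away from zero. For unequal sensitivities, \cite{source} examined efficiency only by simulation.

3) \textbf{The other properties from the same calculation.} All remaining propositions of \cite{source} follow in a few lines each. The one on competition, which assumes equal quadratic coefficients and equally many resources per prosumer, is obtained for every equal partition and without the condition $-2ac\le N$.

Two limits should be noted. We do not treat the constrained models of \cite{network,capacity}. Also, \cite{source} mentions without proof a bound $1+\beta/N$ on the price of anarchy (PoA). We prove it when the optimal cost is bounded below by a positive constant, and show that some such hypothesis is needed.

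Section II recalls the game, and Section III states its properties. Section IV allows several resources per prosumer, and Section V allows unequal sensitivities. Section VI works through an example, and Section VII concludes. Proofs are collected in the appendices.

\section{Game Model of Energy Sharing}
\subsection{Energy Prosumers}
The model is that of \cite{source}. There are $N\ge2$ prosumers. Prosumer $i$ must cover a load reduction $D_i$, by adjusting its output by $p_i\in\mathbb R$ and buying the remainder $q_i=D_i-p_i$. A negative $q_i$ is a sale. Its disutility and marginal disutility are
\[
f_i(p_i)=c_ip_i^2+d_ip_i,\qquad md_i(p_i)=2c_ip_i+d_i ,
\]
where $c_i\ge\underline c>0$. We write $F(p)=\sum_if_i(p_i)$ and call $p$ \emph{balanced} if $\sum_ip_i=\sum_iD_i$. Put
\[
m_i:=md_i(D_i),\qquad \Delta:=\max_im_i-\min_im_i .
\]
For statements about large $N$, we assume as in \cite{source} that
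\begin{equation}\label{eq:bounds}
\underline c\le c_i\le\overline c,\qquad \underline d\le d_i\le\overline d,\qquad \underline D\le D_i\le\overline D,
\end{equation}
with limits independent of $N$. Then $\Delta$ is at most the constant $\overline\Delta:=4\overline c\max\{|\underline D|,|\overline D|\}+\overline d-\underline d$.

\subsection{Energy Sharing Mechanism}
A price sensitivity $a<0$ is given. Each prosumer submits a bid $b_i\in\mathbb R$. The price and the purchases are determined by
\begin{equation}\label{eq:clear}
q_i=a\lambda+b_i,\qquad \sum\nolimits_iq_i=0,
\end{equation}
that is, $\lambda=-\sum_ib_i/(Na)$. Prosumer $i$ then produces $p_i=D_i-q_i$ and bears the cost
\[
\Pi_i=f_i(p_i)+\lambda q_i .
\]
In \cite{source} the action is the pair $(p_i,b_i)$, subject to $p_i+q_i=D_i$. This constraint fixes $p_i$, so choosing the pair amounts to choosing the bid.

\begin{definition}(Nash Equilibrium)
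A bid profile $b^*$, with its outcome $(p^*,q^*,\lambda^*)$, is an NE if no prosumer can lower its cost by changing only its own bid.
\end{definition}

The sensitivity enters the analysis through the number
\[
t:=\frac{1}{(N-1)|a|}.
\]
As Appendix A shows, this is the rise in price that a prosumer causes by buying one more unit.

\section{Properties of the Sharing Game}
\subsection{Existence and Uniqueness of Equilibrium}
We begin by determining the equilibrium.

\begin{proposition}\label{p:ne}
\leavevmode
\begin{enumerate}
\item The game has exactly one NE. It satisfies
\begin{equation}\label{eq:gap}
md_i(p_i^*)=\lambda^*+tq_i^*\quad\text{for all } i,
\end{equation}
and is given by $b_i^*=q_i^*-a\lambda^*$, where
\begin{equation}\label{eq:ne}
q_i^*=\frac{m_i-\lambda^*}{2c_i+t},\qquad
\lambda^*=\frac{\sum_im_i/(2c_i+t)}{\sum_i1/(2c_i+t)} .
\end{equation}
\item Among balanced vectors, $p^*$ is the only minimizer of
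\[
\Phi(p):=F(p)+\frac t2\sum\nolimits_i(D_i-p_i)^2 .
\]
\end{enumerate}
\end{proposition}

Appendix A contains the proof. Up to an additive constant, $\Phi$ is the objective of the equivalent convex program in \cite{source}. Part 2) is included to recover that characterization, and no later result depends on it.

\subsection{Incentives for Prosumers' Participation}
A prosumer that stays out of the market pays $f_i(D_i)$. Its gain from joining can be computed exactly.

\begin{proposition}\label{p:gain}
At the NE, for every $i$,
\[
f_i(D_i)-\Pi_i=(c_i+t)(q_i^*)^2 .
\]
\end{proposition}

The proof is in Appendix B. Hence nobody loses by sharing, and unless $p^*=D$, somebody gains strictly.

\subsection{Sharing Price and Prosumers' Behavior}
Condition \eqref{eq:gap} also explains the price and the division into buyers and sellers.

\begin{proposition}\label{p:price}
At the NE, $\lambda^*=\frac1N\sum_imd_i(p_i^*)$. Moreover, $q_i^*>0$ if and only if $md_i(p_i^*)>\lambda^*$.
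\end{proposition}

See Appendix C. In particular $b_i^*=D_i-p_i^*-\frac aN\sum_jmd_j(p_j^*)$, which is the formula for the bids in \cite{source}.

\subsection{Social Efficiency}
\begin{definition}(Social Optimum and Loss)
The social optimum $\bar p$ is the minimizer of $F$ over balanced vectors. It exists and is unique because $F$ is strictly convex and coercive. The loss is $L:=F(p^*)-F(\bar p)$.
\end{definition}

Together with Proposition \ref{p:ne}, the next statement is the main theorem.

\begin{proposition}\label{p:main}
\leavevmode
\begin{enumerate}
\item For every $N\ge2$,
\begin{equation}\label{eq:main}
0\le L\le\sum_i\frac{(tq_i^*)^2}{4c_i}\le\frac{N\Delta^2}{16\,\underline c^3a^2(N-1)^2}.
\end{equation}
In particular, under \eqref{eq:bounds} and for fixed $a$, we have $L/N=O(1/N^2)\to0$.
\item If all $c_i$ equal $c$, the middle inequality in \eqref{eq:main} is an equality. If in addition $N$ is even, and the $m_i$ take two values, each $N/2$ times, then
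\[
\frac LN=\frac{t^2\Delta^2}{16c(2c+t)^2}.
\]
For fixed $a$, $c$ and $\Delta>0$, this has exact order $1/N^2$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix D. By \eqref{eq:gap}, each marginal disutility misses the common value $\lambda^*$ by $tq_i^*=O(1/N)$. Reallocating output can save only the triangles $(tq_i^*)^2/(4c_i)$ created by these gaps. For comparison, the inequality $F(p^*)\le\Phi(p^*)\le\Phi(\bar p)$ gives $L\le\frac t2\sum_i(D_i-\bar p_i)^2$, which is linear in $t$ and still involves $\bar p$.

\textbf{Remark 1:} Let ${\rm PoA}=F(p^*)/F(\bar p)$. Assume \eqref{eq:bounds}, and put $B=\overline\Delta^2/(16\underline c^3a^2)$. For any $\varphi>0$, the bound \eqref{eq:main} and $N/(N-1)^2\le4/N$ give
\[
{\rm PoA}\le
\begin{cases}
1+\dfrac{4B}{\varphi N}&\text{if }F(\bar p)\ge\varphi,\\[2ex]
1+\dfrac{B}{\varphi(N-1)^2}&\text{if }F(\bar p)\ge\varphi N.
\end{cases}
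\]
A lower bound on the denominator is a usual hypothesis for such ratios \cite{paccagnan}, and it cannot simply be omitted here. Take $N=2$, $c_1=c_2=c$, $d_1>d_2>0$ and $D_1=D_2=x\ge0$. By part 2), $L$ is positive and independent of $x$. On the other hand,
\[
F(\bar p)=2cx^2+(d_1+d_2)x-\frac{(d_1-d_2)^2}{8c}
\]
passes through zero as $x$ grows. So the PoA is unbounded on a bounded set of parameters.

We next vary the sensitivity in a market of fixed size.

\begin{proposition}\label{p:sens}
With all other data fixed, $F(p^*)$ is nonincreasing in $|a|$. It is strictly decreasing if $\Delta>0$.
\end{proposition}

Appendix E derives this from the identity that proves Proposition \ref{p:main}.

\section{Impacts of Competition}
Now let $I\ge2$ prosumers own $N$ resources in total. Resource $k$ of prosumer $i$ has output $p_i^k$, disutility $c_i^k(p_i^k)^2+d_i^kp_i^k$ with $c_i^k>0$, and marginal disutility $md_i^k=2c_i^kp_i^k+d_i^k$. The prosumer chooses its bid and its outputs subject to $\sum_kp_i^k=D_i-q_i$, and the market clears by \eqref{eq:clear}. In this section $F$ is the sum over all resources, $p_i:=\sum_kp_i^k$, and
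\begin{gather*}
t:=\frac1{(I-1)|a|},\qquad \frac1{c_i}:=\sum_k\frac1{c_i^k},\\
m_i:=2c_i\Big(D_i+\sum_k\frac{d_i^k}{2c_i^k}\Big).
\end{gather*}
The aggregate coefficient $c_i$ is also used in \cite{network}.

\begin{proposition}\label{p:multi}
This game has exactly one NE. Its price and purchases are given by \eqref{eq:ne}, and $b_i^*=q_i^*-a\lambda^*$. All resources of prosumer $i$ have the same marginal disutility
\[
md_i^*=\lambda^*+tq_i^*,
\]
and $\lambda^*=\frac1I\sum_imd_i^*$. The outputs are the only balanced minimizer of $\Phi$.
\end{proposition}

The proof is in Appendix F. This covers Propositions 6 and 7 of \cite{source}. To study competition, we split each prosumer while keeping $a$ and the resources unchanged.

\begin{definition}(Equal Partition \cite{source})
Suppose that every prosumer owns $K$ resources, and let $Z$ divide $K$. Replace prosumer $i$ by $Z$ prosumers $(i,z)$, each with a set $\mathcal K_{iz}$ of $K/Z$ of its resources and a requirement $D_{iz}$, where $\sum_zD_{iz}=D_i$. Using the outputs at the original NE, put
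\[
r_{iz}:=D_{iz}-\sum\nolimits_{k\in\mathcal K_{iz}}p_i^{k*}.
\]
The partition is \emph{equal} if $r_{iz}r_{iz'}\ge0$ for all $i,z,z'$.
\end{definition}

An equal partition exists for every such $Z$: choose $D_{iz}$ so that $r_{iz}=q_i^*/Z$, as in \cite{network}.

\begin{proposition}\label{p:comp}
Suppose that all $c_i^k$ equal $c$ and that each of the $I\ge2$ prosumers owns $K$ resources. Every equal partition leaves the equilibrium price unchanged, and moves the equilibrium marginal disutility of each resource weakly closer to it. Consequently, neither $F(p^*)$ nor the variance of the $N$ marginal disutilities increases.
\end{proposition}

The proof appears in Appendix G. Proposition 8 of \cite{source} asserts the last two conclusions for some equal partition, and assumes $-2ac\le N$ for the variance.

\section{Possible Extensions}
1) \textbf{Unequal sensitivities.} Return to one resource per prosumer, and replace the demand functions in \eqref{eq:clear} by $q_i=a_i\lambda+b_i$, with fixed $a_i<0$. Put $t_i:=1/\sum_{j\ne i}|a_j|$.

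\begin{proposition}\label{p:het}
This game has exactly one NE, and
\[
0\le L\le\frac{\Delta^2}{16\,\underline c^3}\sum\nolimits_it_i^2 .
\]
Hence $L/N=O(1/N^2)$ if \eqref{eq:bounds} holds and the $|a_i|$ have a positive lower bound independent of $N$.
\end{proposition}

As Appendix H explains, the proof only requires writing $t_i$ for $t$.

2) \textbf{Capacity and network limits.} Our argument lets each prosumer deviate by any amount in either direction. With binding limits, \eqref{eq:gap} need not hold as an equality. For those models we refer to \cite{network,capacity}.

\section{Illustrative Example}
Consider the benchmark of \cite{source}, with $N=2$, $a=-200$, $c=(0.003,0.006)$, $d=(0.42,0.72)$ and $D=(100,200)$. (These values of $d$ reproduce the table in \cite{source}; the text there prints $0.042$ and $0.072$.)

Here $t=0.005$ and $m=(1.02,3.12)$. Formula \eqref{eq:ne} gives $\lambda^*=1.845$ and $q^*=(-75,75)$, so $b^*=(294,444)$ and $p^*=(175,125)$. By Proposition \ref{p:gain}, the two prosumers save $45$ and $61.875$. Without computing the social optimum, the middle bound in \eqref{eq:main} gives $L\le17.58$. The true loss is $349.125-333.5=15.625$.

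\section{Conclusion}
In the unconstrained quadratic sharing game, the cost of a unilateral deviation is a quadratic whose linear term vanishes exactly at equilibrium. This determines the NE and shows that, for bounded parameters and fixed sensitivity, every marginal disutility lies within $O(1/N)$ of the price. Completing a square turns these gaps into a loss of $O(1/N^2)$ per prosumer, which is the best possible order. A natural next step is to see how much of this argument survives network congestion.

\appendices
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{p:ne}}
\begin{proof}
1) Through $b_i=q_i-a\lambda$, bid profiles correspond one-to-one to pairs $(\lambda,q)$ with $\sum_iq_i=0$.

By changing its bid, prosumer $i$ can move the price by any amount, which we write as $-th$ with $h\in\mathbb R$. The other prosumers then buy $(N-1)|a|th=h$ more in total, so $q_i$ falls by $h$ and $p_i$ rises by $h$. The change in $\Pi_i$ is
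\begin{align}
&f_i(p_i+h)-f_i(p_i)+(\lambda-th)(q_i-h)-\lambda q_i\nonumber\\
&\qquad=\big[md_i(p_i)-\lambda-tq_i\big]h+(c_i+t)h^2 .\label{eq:dev}
\end{align}
This is nonnegative for all $h$ if and only if the bracket is zero. So the equilibria are exactly the profiles satisfying \eqref{eq:gap}.

Since $md_i(p_i)=m_i-2c_iq_i$, condition \eqref{eq:gap} reads $q_i=(m_i-\lambda)/(2c_i+t)$. These numbers sum to zero for exactly one $\lambda$, the weighted average in \eqref{eq:ne}.

2) By \eqref{eq:gap}, every partial derivative of $\Phi$ at $p^*$ equals $\lambda^*$. So if $\sum_ih_i=0$, then
\[
\Phi(p^*+h)-\Phi(p^*)=\sum\nolimits_i(c_i+t/2)h_i^2,
\]
which is positive unless $h=0$.
\end{proof}

\section{Proof of Proposition \ref{p:gain}}
\begin{proof}
As in \cite{source}, consider the deviation to zero trade, $h=q_i^*$, which costs $f_i(D_i)$. By \eqref{eq:dev}, it raises the cost by $(c_i+t)(q_i^*)^2$.
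\end{proof}

\section{Proof of Proposition \ref{p:price}}
\begin{proof}
Average \eqref{eq:gap} over $i$ and use $\sum_iq_i^*=0$. The second claim is \eqref{eq:gap} together with $t>0$.
\end{proof}

\section{Proof of Proposition \ref{p:main}}
\begin{proof}
1) Since $p^*$ is balanced, $L\ge0$. Every balanced vector has the form $p^*+h$ with $\sum_ih_i=0$. Expand each $f_i$ at $p_i^*$ and use \eqref{eq:gap}. The terms $\lambda^*h_i$ sum to zero, leaving
\begin{equation}\label{eq:key}
F(p^*+h)-F(p^*)=\sum_i\big(tq_i^*h_i+c_ih_i^2\big)\ge-\sum_i\frac{(tq_i^*)^2}{4c_i},
\end{equation}
where the last step completes the square in each $h_i$. This gives the middle inequality in \eqref{eq:main}. By \eqref{eq:ne}, $\lambda^*$ is a weighted average of the $m_i$, so $|q_i^*|\le\Delta/(2\underline c)$. This gives the last inequality.

2) Equality holds in \eqref{eq:key} for $h_i=-tq_i^*/(2c_i)$, and these numbers sum to zero when all $c_i=c$. In the case of two values, $\lambda^*$ is their midpoint, so $|q_i^*|=\Delta/(2(2c+t))$ for all $i$. Substituting gives the formula.
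\end{proof}

\section{Proof of Proposition \ref{p:sens}}
\begin{proof}
Raising $|a|$ lowers $t$. Let $(p,q)$ and $(p',q')$ be the equilibrium outcomes for $t>t'$. Put $h=p'-p=q-q'$ and $Q=\sum_ic_ih_i^2$. The identity in \eqref{eq:key}, applied at each equilibrium, gives
\begin{align*}
F(p')-F(p)&=t\,q\cdot h+Q,\\
F(p)-F(p')&=-t'\,q'\cdot h+Q .
\end{align*}
Multiply the first line by $t'$ and the second by $t$, and add:
\[
(t-t')\big[F(p)-F(p')\big]=tt'\|h\|^2+(t+t')Q\ge0 .
\]
Equality forces $h=0$. In that case the two prices agree by Proposition \ref{p:price}, so \eqref{eq:gap} gives $(t-t')q=0$. Then $q=0$, and $\Delta=0$ by \eqref{eq:ne}.
\end{proof}

\section{Proof of Proposition \ref{p:multi}}
\begin{proof}
A deviation of prosumer $i$ changes its outputs by arbitrary amounts $h^k$. As in Appendix A, the price then changes by $-tH$, where $H=\sum_kh^k$, and the cost changes by
\[
\sum\nolimits_k\big[md_i^k-\lambda-tq_i\big]h^k+\sum\nolimits_kc_i^k(h^k)^2+tH^2 .
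\]
So a profile is an NE if and only if $md_i^k=\lambda+tq_i$ for all $i,k$.

The resources of prosumer $i$ share a marginal disutility $\mu$ exactly when $p_i^k=(\mu-d_i^k)/(2c_i^k)$ for all $k$. These outputs sum to $D_i-q_i$ exactly when
\begin{equation}\label{eq:agg}
\mu=m_i-2c_iq_i .
\end{equation}
Hence the equilibrium conditions reduce to $(2c_i+t)q_i=m_i-\lambda$ and $\sum_iq_i=0$. Their only solution is \eqref{eq:ne}, and it determines the bids and outputs. Averaging $md_i^*=\lambda^*+tq_i^*$ gives the formula for the price.

Finally, $\Phi$ is strictly convex in the variables $p_i^k$, and all its partial derivatives at the NE equal $\lambda^*$. So the NE is its only balanced minimizer.
\end{proof}

\section{Proof of Proposition \ref{p:comp}}
\begin{proof}
Let $\lambda$ and $q$ refer to the original NE, and let primes refer to the game after the partition, so that $t'\le t$. Each new prosumer has aggregate coefficient $\gamma:=Zc/K$.

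At the original outputs, prosumer $(i,z)$ would buy $r_{iz}$, and all its resources would have marginal disutility $\lambda+tq_i$. By \eqref{eq:agg},
\[
m'_{iz}=\lambda+tq_i+2\gamma r_{iz}.
\]
We have $\sum_zr_{iz}=q_i$ and $\sum_iq_i=0$, so the $m'_{iz}$ have mean $\lambda$. The weights in \eqref{eq:ne} are equal, and therefore $\lambda'=\lambda$. For fixed $i$, no two $r_{iz}$ have opposite signs, so $|r_{iz}|\le|q_i|$. Thus
\begin{align*}
|md'_{iz}-\lambda|&=\frac{t'}{2\gamma+t'}\,|m'_{iz}-\lambda|\\
&\le\frac{t}{2\gamma+t}\,(t+2\gamma)|q_i|=|md_i^*-\lambda| .
\end{align*}

In each game all prosumers own equally many resources, so by Proposition \ref{p:multi} the $N$ marginal disutilities have mean $\lambda$. Their variance $V$ therefore does not increase. As noted in \cite{source}, $cp^2+dp=[(2cp+d)^2-d^2]/(4c)$. Summing over resources gives
\[
F(p^*)=\frac{N(V+\lambda^2)-\sum_{i,k}(d_i^k)^2}{4c},
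\]
so the total disutility does not increase either.
\end{proof}

\section{Proof of Proposition \ref{p:het}}
\begin{proof}
Bids correspond to pairs $(\lambda,q)$ through $b_i=q_i-a_i\lambda$. If prosumer $i$ moves the price by $-t_ih$, the others buy $t_ih\sum_{j\ne i}|a_j|=h$ more in total. So \eqref{eq:dev} holds with $t_i$ in place of $t$. As in Appendix A, there is exactly one NE, and it satisfies \eqref{eq:gap} and \eqref{eq:ne} with $t_i$ in the $i$th term. The same replacement in \eqref{eq:key} gives $0\le L\le\sum_i(t_iq_i^*)^2/(4c_i)$. The price is still a weighted average of the $m_i$, so $|q_i^*|\le\Delta/(2\underline c)$. If all $|a_j|\ge a_0>0$, then $t_i\le1/((N-1)a_0)$, which gives the stated rate.
\end{proof}

\end{document}
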